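# Fast Rates for Model-Based Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quality of the policy found by a policy gradient planner that draws its states from a learned model. Abachi, Ghavamzadeh and Farahmand (2020) stated a guarantee of order $C/\sqrt T$ after $T$ iterations, where $C$ is a distribution mismatch coefficient, plus terms for the errors of the policy class and the model. We show that this guarantee is false with their policy approximation error, and we repair it with a one-sided version of that error. We then propose a planner that minimizes the one-sided error under the model. For general smooth policy classes, and under their coverage condition, its optimization error is $O(1/T)$ and does not depend on $C$. Its model error is linear in the KL divergence instead of in its square root. The rate $1/T$ is optimal among deterministic first-order planners. Projected policy gradient does not attain it: for every constant step size, its error can be $\Omega(C/\sqrt T)$.

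## 1 Introduction

A model-based reinforcement learning agent alternates between two activities. It collects data to fit a model and a critic, and it improves its policy by planning with them. Only the first activity touches the environment. We therefore want to know how many such rounds are needed, and how much of the model's error reaches the final policy.

Abachi, Ghavamzadeh and Farahmand (2020), henceforth AGF, studied these questions for planners that follow the policy gradient (PG). Their Policy-Aware Model Learning (PAML) fits the model so that it reproduces the PG. Their main theorem builds on Agarwal et al. (2021). It bounds the loss of projected model-based PG by a policy approximation error (PAE), the PAML loss, and an optimization error of order $C/\sqrt T$. The coefficient $C$ measures how well the training distribution $\mu$ covers the states that a comparator policy visits from the evaluation distribution $\rho$. For a model fitted by maximum likelihood, their model term is of order $C\sqrt{\mathrm{KL}}$.

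Faster rates are known, but under conditions that this setting does not supply. Xiao (2022) proved an $O(1/T)$ rate for tabular projected PG. Sherman, Koren and Mansour (2025) proved it for conservative policy iteration (CPI; Kakade and Langford, 2002) under variational gradient dominance. Both need the training objective itself to be gradient dominated, as it is when $\mu$ covers the optimal policy *started from $\mu$*, and both pay the square of the resulting constant. With coverage from $\rho$ only, Scherrer (2014) lists $O(1/\epsilon^2)$ iterations for CPI. His faster bounds need coverage of all policies or return a non-stationary policy. Mirror descent converges linearly given further concentrability conditions along the iterates, and either a log-linear class or a global regression oracle (Yuan et al., 2023; Alfano et al., 2023). Other analyses of general parametrizations assume a well-conditioned Fisher or regression matrix (Liu et al., 2020; Naskar et al., 2026).

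Our starting point is that a gradient step improves the value only on average under $\mu$, and may neglect the states that matter for $\rho$. We look instead for a direction that improves each state as much as a greedy step would, and we penalize only the shortfall. This has several precedents. Natural PG fits its direction by regression (Kakade, 2001; see Li, Zhang and Jiang, 2026, for recent variants). Huang et al. (2024) use a hinge loss to analyze state-wise improvement in PPO. Naskar et al. (2026) impose a one-sided condition on the mean error of a least-squares fit.

Our main contribution is Theorem 5. Suppressing horizon and smoothness factors, it gives

$$
\text{performance loss}\;\lesssim\;\frac{\log T}{T}+C\,\big(\varepsilon^+_{\mathrm{PAE}}+\mathrm{KL}\big).
$$

A second step-size schedule removes the logarithm from the first term and controls the last iterate, at the price of a larger coefficient on the second term. To our knowledge, this is the first $1/T$ rate for general smooth policy classes that needs neither coverage beyond $C$ nor a conditioning assumption.

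The theorem departs from that of AGF in two ways, and we show that both are needed. It uses a different approximation error, because their statement is false (Proposition 1). It also uses a different planner, because projected PG with a constant step cannot beat $C/\sqrt T$ even after the repair (Theorem 9).

## 2 Background on Model-Based Policy Gradient

Consider a Markov decision process (MDP) with state space $\mathcal X$, finite action space $\mathcal A$, kernel $\mathcal P$, rewards bounded by $R_{\max}$, and discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$ and $Q_{\max}=HR_{\max}$. We write $\nu g=\int g\,d\nu$, and $\|\cdot\|$ is the Euclidean norm.

For a policy $\pi$, let $\mathcal P^\pi$ be its state transition kernel and $\mathcal G^\pi=\sum_{k\ge0}(\gamma\mathcal P^\pi)^k$. The operator $\mathcal G^\pi$ is positive, has supremum norm $H$, and satisfies $\mathcal G^\pi g\ge g$ for $g\geq0$. The discounted future-state distribution from $\nu$ is $\nu^\pi=\nu\mathcal G^\pi/H$, so $\nu\le H\nu^\pi$. A hat marks the same objects under a model $\hat{\mathcal P}$. The value functions $V^\pi$ and $Q^\pi$ always refer to the true MDP, and $J_\nu(\pi)=\nu V^\pi$. The Bellman equation gives the performance difference identity

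$$
(I-\gamma\mathcal P^{\pi'})(V^{\pi'}-V^\pi)(x)=\sum_a\big(\pi'(a|x)-\pi(a|x)\big)Q^\pi(x,a). \tag{1}
$$

The policy class is $\Pi=\{\pi_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^d$ closed and convex. Gradients are taken within the affine hull of $\Theta$.

**Assumption A1.** For all $x$, $\theta\in\Theta$ and $v$, we have $\|v^\top\nabla\pi_\theta(\cdot|x)\|_1\le b_1\|v\|$. If also $\theta+v\in\Theta$, then

$$
\big\|\pi_{\theta+v}(\cdot|x)-\pi_\theta(\cdot|x)-v^\top\nabla\pi_\theta(\cdot|x)\big\|_1\le\tfrac12 b_2\|v\|^2 .
$$

Let $\beta=Q_{\max}(2\gamma b_1^2H^2+b_2H)$. The smoothness assumption of AGF, with constants $\beta_1,\beta_2$, implies A1 with $b_i=|\mathcal A|\beta_i$, and then $\beta$ is exactly their constant.

Define the per-state gradient $f_\theta(x)=\sum_a\nabla\pi_\theta(a|x)Q^{\pi_\theta}(x,a)$. The PG is $\nabla J_\mu(\pi_\theta)=H\mu^{\pi_\theta}f_\theta$. AGF run projected gradient ascent along $H\hat\mu^{\pi_\theta}f_\theta$, and the PAML loss is the distance between these two vectors. For a comparator $\bar\pi$ and iterates $\pi_t=\pi_{\theta_t}$, put

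$$
C=\Big\|\frac{d\rho^{\bar\pi}}{d\mu}\Big\|_\infty,\qquad \Delta_t=J_\rho(\bar\pi)-J_\rho(\pi_t).
$$

AGF take $\bar\pi$ to be the best policy in $\Pi$ and define

$$
L_{\mathrm{PAE}}(\theta,w)=\mathbb E_{X\sim\rho^{\bar\pi}}\Big|\sum_a\big(\bar\pi-\pi_\theta-w^\top\nabla\pi_\theta\big)(a|X)\,Q^{\pi_\theta}(X,a)\Big| .
$$

Suppose that its minimum over feasible $w$ is at most $\varepsilon_{\mathrm{PAE}}$, that the minimizers have norm at most $W$, and that the PAML loss is at most $\varepsilon_{\mathrm{model}}$. Theorem 4 of their extended version asserts that, with step size $1/\beta$,

$$
\frac1T\sum_{t=1}^T\Delta_t\le H\Big[\varepsilon_{\mathrm{PAE}}+C(1\vee W)\Big(4\sqrt{Q_{\max}\beta/T}+\varepsilon_{\mathrm{model}}\Big)\Big]. \tag{2}
$$

**Proposition 1.** *Inequality (2) fails in a two-state MDP with an exact model.*

*Proof.* Let $\mathcal X=\mathcal A=\{0,1\}$ and $\gamma=1/2$, and let $\rho=\mu$ be uniform. Action $a$ leads to state $a$. The only nonzero rewards are $r(0,0)=1$ and $r(1,1)=2$. Let $\pi_\theta(1|x)=\theta\in[0,1]$ in both states. Then

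$$
J_\mu(\pi_\theta)=\tfrac12(1+\theta)+(1-\theta)^2+2\theta^2 .
$$

The derivative at $0$ is $-3/2$, so projected PG started at $0$ stays there, and $\Delta_t=3-3/2=3/2$. The class is affine, so $L_{\mathrm{PAE}}(\theta,1-\theta)=0$. Also $W\le1$ and $C\le2$. The right side of (2) therefore tends to zero. ∎

Spurious local optima of this kind are familiar (Bhandari and Russo, 2024). The gap is in the proof of AGF's Theorem 3, where a change of measure is applied to $w^\top f_\theta$, a function that can be negative.

No other efficient planner can satisfy (2) unless P = NP, as the reduction of Vlassis, Littman and Barber (2012) shows. Take a graph on $n$ vertices with adjacency matrix $\mathbf A$. Let action $a$ lead to vertex $a$, and reward each move along an edge. Let $\rho$ sit on an extra isolated state, let $\mu$ be uniform, and let $\gamma=1/2$. State-independent policies $\theta$ have zero PAE, and $J_\rho(\pi_\theta)=\theta^\top\mathbf A\theta$. The maximum is $1-1/\omega$, where $\omega$ is the clique number (Motzkin and Straus, 1965). All constants in (2) are polynomial in $n$, and accuracy $1/n^2$ determines $\omega$.

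## 3 Planning with a One-Sided Approximation Error

Fix a set of reference policies $\Pi^{\mathrm{ref}}\supseteq\Pi$. The natural choices are $\Pi$ itself and the set of all policies.

**Definition 1.** The *target*, the *shortfall* and the *one-sided PAE* are

$$
\tau_\theta(x)=\sup_{\pi\in\Pi^{\mathrm{ref}}}\sum_a\big(\pi(a|x)-\pi_\theta(a|x)\big)Q^{\pi_\theta}(x,a)\ \ge0,
$$

$$
e_\theta(x;w)=\big(\tau_\theta(x)-w^\top f_\theta(x)\big)_+,\qquad L^+(\theta,w;\nu)=\nu\, e_\theta(\cdot\,;w).
$$

Compared with $L_{\mathrm{PAE}}$, the comparator is chosen separately at each state, and exceeding the target costs nothing. The definition keeps the properties for which AGF introduced theirs. Its minimum is zero for constant rewards, for a singleton class with $\Pi^{\mathrm{ref}}=\Pi$, and for the direct parametrization. It is also at most $Q_{\max}$ times the Bellman Policy Error that AGF quote from Agarwal et al., at the same $w$ and $\nu$.

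Since $\tau_\theta\ge0$, a change of measure is now valid. For any $\bar\pi\in\Pi^{\mathrm{ref}}$, identity (1) gives

$$
J_\rho(\bar\pi)-J_\rho(\pi_\theta)\le H\rho^{\bar\pi}\tau_\theta\le CH^2\mu^{\pi_\theta}\tau_\theta\le CH^2L^+(\theta,w;\mu^{\pi_\theta})+CH\,w^\top\nabla J_\mu(\pi_\theta). \tag{3}
$$

This is the argument of Scherrer and Geist (2014) and Bhandari and Russo (2024). With an exact model, using (3) in AGF's proof yields (2) with $CH^2L^+$ in place of $H\varepsilon_{\mathrm{PAE}}$. We regard this as the repaired form of their theorem, and it is the bound that we improve.

We now use $L^+$ as a planning objective. A subscript $t$ denotes evaluation at $\theta_t$.

**Algorithm 1.** Choose $\theta_0\in\Theta$, a radius $W$ and step sizes $\alpha_t\in(0,1]$. For $t=0,\dots,T-1$:

1. Evaluate the critic $Q^{\pi_t}$ and fit a model $\hat{\mathcal P}_t$.
2. Find an approximate minimizer $w_t$ of $\hat L_t(w)=L^+(\theta_t,w;\hat\mu^{\pi_t})$ over $\mathcal W_t=\{w:\|w\|\le W,\ \theta_t+w\in\Theta\}$.
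3. Set $\theta_{t+1}=\theta_t+\alpha_tw_t$.

The algorithm uses neither $\rho$ nor $C$. Step 2 is a convex problem and needs no real data. With the mask $\lambda_{t,w}(x)=\mathbb I\{\tau_t(x)\ge w^\top f_t(x)\}$, a subgradient of $\hat L_t$ is $-\hat\mu^{\pi_t}(\lambda_{t,w}f_t)$. Up to sign and scale, this is the model-based PG restricted to the states that have not yet exceeded their target.

## 4 Theoretical Analysis

We first bound the shortfall of $w_t$ under the true dynamics. We then show how shortfalls propagate, and prove convergence with an exact and an inexact critic. Like AGF, we take expectations under the model to be exact and treat the errors of the model and the critic as given.

### 4.1 Model Error

Let $L_t(w)=L^+(\theta_t,w;\mu^{\pi_t})$. Let $h_t^2(x)=\int(\sqrt p-\sqrt q)^2$, where $p$ and $q$ are densities of $\mathcal P^{\pi_t}(\cdot|x)$ and $\hat{\mathcal P}_t^{\pi_t}(\cdot|x)$. This squared Hellinger distance is at most the $L_1$ distance and at most the KL divergence.

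**Assumption A2.** For every $t<T$,

$$
\begin{aligned}
&\min_{w\in\mathcal W_t}L_t(w)\le\varepsilon^+_{\mathrm{PAE}} &&\text{(policy approximation error)}\\
&\hat L_t(w_t)\le\min_{w\in\mathcal W_t}\hat L_t(w)+\varepsilon_{\mathrm{opt}} &&\text{(planning error)}\\
&\sup_{w\in\mathcal W_t}\big\|H(\mu^{\pi_t}-\hat\mu^{\pi_t})(\lambda_{t,w}f_t)\big\|\le\varepsilon_{\mathrm{mask}} &&\text{(masked PAML loss)}\\
&\mu^{\pi_t}h_t^2\le\varepsilon_{\mathrm{Hel}} &&\text{(predictive error).}
\end{aligned}
$$

Only one of the last two quantities needs to be small. At $w=0$, the norm in the third line is the PAML loss of AGF.

The shortfall is nonnegative, so it can be transferred between models multiplicatively. Inequalities of this type are known (Foster et al., 2021; Wang et al., 2024). We prove the form that we need.

**Lemma 2.** *Fix a policy $\pi$ and a model, with squared Hellinger distance $h^2(x)$ between their kernels and the true ones. If $0\le e\le E$ and $\kappa=10\gamma HE\,\mu^\pi h^2$, then*

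$$
\mu^\pi e\le2\hat\mu^\pi e+\kappa\qquad\text{and}\qquad\hat\mu^\pi e\le2\mu^\pi e+\kappa .
$$

*Proof.* Let $S=HE>0$, $v=\hat{\mathcal G}^\pi e$ and $m=\hat{\mathcal P}^\pi v$. Then $v,m\in[0,S]$ and $v=e+\gamma m$. Fix $x$, and put $Z=v-m(x)$ and $\sigma^2=\int Z^2p$. We have $\int Zq=0$, $|Z|\le S$, and

$$
p-q=2\sqrt p\,(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2 .
$$

The Cauchy–Schwarz inequality therefore gives

$$
2\Big|\int Zp\Big|\le4h\sigma+2Sh^2\le\frac{\sigma^2}{2S}+10Sh^2. \tag{4}
$$

Define $\psi_-(z)=2z-z^2/(2S)$ and $\psi_+(z)=z+z^2/(2S)$. Both vanish at zero and have derivatives in $[1,2]$ on $[0,S]$. Expanding these quadratics around $m(x)$ and using (4),

$$
\mathcal P^\pi\psi_-(v)\le\psi_-(m)+10Sh^2,\qquad \mathcal P^\pi\psi_+(v)\ge\psi_+(m)-10Sh^2 .
$$

Since $\psi_-$ is concave and $\psi_+$ is convex,

$$
\psi_-(v)\ge e+\psi_-(\gamma m)\ge e+\gamma\psi_-(m),\qquad \psi_+(v)\le2e+\psi_+(\gamma m)\le2e+\gamma\psi_+(m).
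$$

Hence

$$
(I-\gamma\mathcal P^\pi)\psi_-(v)\ge e-10\gamma Sh^2,\qquad (I-\gamma\mathcal P^\pi)\psi_+(v)\le2e+10\gamma Sh^2 .
$$

Integrate both against $\mu^\pi$. The claims follow from $\mu^\pi(I-\gamma\mathcal P^\pi)=\mu/H$, $\ \psi_-(v)\le2v$, $\ \psi_+(v)\ge v$, and $\mu v/H=\hat\mu^\pi e$. ∎

**Proposition 3.** *Under A1 and A2, we have $L_t(w_t)\le\varepsilon$ for all $t<T$, where $E=(2+b_1W)Q_{\max}$ and*

$$
\varepsilon=\min\Big\{\varepsilon^+_{\mathrm{PAE}}+\varepsilon_{\mathrm{opt}}+\frac{2W}{H}\varepsilon_{\mathrm{mask}},\ \ 4\varepsilon^+_{\mathrm{PAE}}+2\varepsilon_{\mathrm{opt}}+30\gamma HE\,\varepsilon_{\mathrm{Hel}}\Big\}. \tag{5}
$$

*Proof.* Let $w^*$ minimize $L_t$ over $\mathcal W_t$, and let $\delta=w_t-w^*$. For every $x$,

$$
e_t(x;w_t)-e_t(x;w^*)=-\int_0^1\lambda_{t,w^*+s\delta}(x)\,\delta^\top f_t(x)\,ds .
$$

Integrate against $\mu^{\pi_t}-\hat\mu^{\pi_t}$. As $\mathcal W_t$ is convex and $\|\delta\|\le2W$,

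$$
L_t(w_t)-L_t(w^*)\le\hat L_t(w_t)-\hat L_t(w^*)+2W\varepsilon_{\mathrm{mask}}/H .
$$

This proves the first bound. For the second, note that $0\le e_t(\cdot\,;w)\le E$ on $\mathcal W_t$. Applying both parts of Lemma 2,

$$
L_t(w_t)\le2\hat L_t(w_t)+\kappa\le2\hat L_t(w^*)+2\varepsilon_{\mathrm{opt}}+\kappa\le4L_t(w^*)+2\varepsilon_{\mathrm{opt}}+3\kappa. \qquad∎
$$

### 4.2 Progress in One Iteration

Inequality (3) charges all of the remaining gradient to the coefficient $C$. We avoid this by following the whole function $D_t=V^{\bar\pi}-V^{\pi_t}$. Define

$$
M_t=(1-\alpha_t)I+\alpha_t\gamma\mathcal P^{\bar\pi},\qquad \xi_t=\mathcal G^{\pi_t}e_t(\cdot\,;w_t).
$$

The operator $M_t$ is positive and maps the constant $1$ to $1-\alpha_t/H$. Moreover, $\xi_t\ge0$ and $\mu\xi_t=HL_t(w_t)$.

**Lemma 4.** *Under A1, for every $\bar\pi\in\Pi^{\mathrm{ref}}$ and at every state,*

$$
D_{t+1}\le M_tD_t+\alpha_t\xi_t+\tfrac12\beta W^2\alpha_t^2 .
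$$

*Proof.* Write $\alpha=\alpha_t$ and $A_t(x)=\sum_a(\pi_{t+1}-\pi_t)(a|x)Q^{\pi_t}(x,a)$. By (1), $V^{\pi_{t+1}}-V^{\pi_t}=\mathcal G^{\pi_{t+1}}A_t$. Assumption A1 gives

$$
\|A_t\|_\infty\le\alpha b_1WQ_{\max},\qquad\|A_t-\alpha w_t^\top f_t\|_\infty\le\tfrac12\alpha^2b_2W^2Q_{\max}.
$$

The operator

$$
\mathcal G^{\pi_{t+1}}-\mathcal G^{\pi_t}=\gamma\,\mathcal G^{\pi_{t+1}}(\mathcal P^{\pi_{t+1}}-\mathcal P^{\pi_t})\mathcal G^{\pi_t}
$$

has supremum norm at most $\gamma H^2\alpha b_1W$. Therefore

$$
\big\|V^{\pi_{t+1}}-V^{\pi_t}-\alpha\,\mathcal G^{\pi_t}(w_t^\top f_t)\big\|_\infty\le\alpha^2W^2Q_{\max}\big(\gamma H^2b_1^2+\tfrac12Hb_2\big)=\tfrac12\beta W^2\alpha^2 .
$$

Next, $w_t^\top f_t\ge\tau_t-e_t(\cdot\,;w_t)$ and $\tau_t\ge0$. Hence

$$
\mathcal G^{\pi_t}(w_t^\top f_t)\ge\mathcal G^{\pi_t}\tau_t-\xi_t\ge\tau_t-\xi_t\ge(I-\gamma\mathcal P^{\bar\pi})D_t-\xi_t,
$$

where the last step is (1) with $\pi'=\bar\pi$. Substitute both displays into $D_{t+1}=D_t-(V^{\pi_{t+1}}-V^{\pi_t})$. ∎

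Recursions driven by the comparator's kernel are standard for approximate policy iteration (Scherrer, 2014). What matters here is that the curvature of the class and the drift of the state distribution both enter through a constant. Only $\xi_t$ will need a change of measure.

### 4.3 Exact Critic

The next theorem is our main result. Its second part also uses Scherrer's (2014) coefficient

$$
C^{(1)}=(1-\gamma)\sum_{j\ge0}\gamma^jc_j,\qquad c_j=\Big\|\frac{d(\rho(\mathcal P^{\bar\pi})^j)}{d\mu}\Big\|_\infty,
$$

which may be infinite.

**Theorem 5.** *Run Algorithm 1 under A1 and A2, and let $\varepsilon$ be given by (5). The following hold simultaneously for all $\rho$ and all $\bar\pi\in\Pi^{\mathrm{ref}}$ with $C<\infty$.*

*(a) If $T$ is even and $\alpha_t=\alpha=2H\log(T)/T\le1$, then*

$$
\frac2T\sum_{t=T/2+1}^T\Delta_t\le\frac{2Q_{\max}+H^2\beta W^2\log T}{T}+2CH^2\varepsilon .
$$

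*(b) If $\alpha_t=2H/(t+2H)$, then*

$$
\Delta_T\le\frac{8H^2Q_{\max}}{(T+2H)^2}+\frac{2H^2\beta W^2}{T}+\min\big\{C^{(1)},\ C(1+2H\log T)\big\}\,H^2\varepsilon .
$$

*Proof.* We use three facts: $D_0\le2Q_{\max}$; $\ \mu\xi_t\le H\varepsilon$, by Proposition 3; and

$$
\sum_{j\ge0}\gamma^j\rho(\mathcal P^{\bar\pi})^j=H\rho^{\bar\pi}\le HC\mu. \tag{6}
$$

(a) Write $M=M_t$. Since $M$ is positive, we may unroll Lemma 4 and integrate against $\rho$:

$$
\Delta_t\le2Q_{\max}(1-\alpha/H)^t+\tfrac12\beta W^2\alpha H+\sum_{s<t}\alpha\rho M^{t-1-s}\xi_s .
$$

For $t>T/2$, the first term is at most $2Q_{\max}/T$. The second equals $H^2\beta W^2\log(T)/T$. For the third, note that

$$
\alpha\sum_{k\ge0}M^k=\alpha(I-M)^{-1}=\mathcal G^{\bar\pi}.
$$

All summands are nonnegative, so exchanging the sums and using (6) gives

$$
\frac2T\sum_{t=T/2+1}^T\sum_{s<t}\alpha\rho M^{t-1-s}\xi_s\le\frac2T\sum_{s<T}H\rho^{\bar\pi}\xi_s\le2CH^2\varepsilon .
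$$

(b) Put $k=2H\ge2$ and

$$
\Gamma_t=\prod_{s=t}^{T-1}\Big(1-\frac{\alpha_s}H\Big)=\frac{(t+k-2)(t+k-1)}{(T+k-2)(T+k-1)} .
$$

Unrolling Lemma 4 gives

$$
\Delta_T\le2Q_{\max}\Gamma_0+\tfrac12\beta W^2\sum_{t<T}\alpha_t^2\Gamma_{t+1}+\sum_{t<T}\alpha_t\,\rho M_{T-1}\cdots M_{t+1}\xi_t .
$$

We have $\Gamma_0\le k^2/(T+k)^2$ and $\alpha_t^2\Gamma_{t+1}\le k^2/T^2$. These give the first two terms of the claim.

For the last sum, toss independent coins with head probabilities $\alpha_0,\dots,\alpha_{T-1}$. Let $p_{t,j}$ be the probability of exactly $j$ heads among the coins after $t$. Then

$$
\rho M_{T-1}\cdots M_{t+1}=\sum_jp_{t,j}\,\gamma^j\rho(\mathcal P^{\bar\pi})^j .
$$

Using $p_{t,j}\le1$ and (6), the sum is at most $CH^2\varepsilon\sum_{t<T}\alpha_t\le CH^2\varepsilon(1+2H\log T)$.

Alternatively, $\alpha_tp_{t,j}$ is the probability that coin $t$ is the $(j+1)$-th head counted from the end. Hence $\sum_t\alpha_tp_{t,j}\le1$, and the sum is at most $H\varepsilon\sum_j\gamma^jc_j=C^{(1)}H^2\varepsilon$. ∎

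Up to a constant and the logarithm, the term $H^2\beta W^2\log(T)/T$ is at most the square of the optimization term in (2), divided by $C^2Q_{\max}$. In (a), the approximation term has the same order as in the repaired bound (3). The term in $\varepsilon_{\mathrm{mask}}$ is $4CHW\varepsilon_{\mathrm{mask}}$, which has the same form as the model term of (2).

The masked loss can exceed the PAML loss. The next two corollaries use exactly the model errors that AGF use.

**Corollary 6 (affine classes).** *Suppose that $\theta\mapsto\pi_\theta$ is affine. Then Step 2 amounts to maximizing the inner product of $w$ with a single model-based PG, and Theorem 5 holds with $\varepsilon_{\mathrm{mask}}=\varepsilon_{\mathrm{model}}$.*

*Proof.* For $w\in\mathcal W_t$, we have $w^\top f_t=\sum_a(\pi_{\theta_t+w}-\pi_t)(a|\cdot)\,Q^{\pi_t}(\cdot,a)\le\tau_t$. So $\lambda_{t,w}\equiv1$, and $\hat L_t$ is affine on $\mathcal W_t$. ∎

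In this case Algorithm 1 is a model-based form of CPI. Scherrer (2014) conjectured that CPI with a small constant step is as good as CPI with adaptive steps. Part (a) confirms this over affine classes, for a randomly drawn late iterate, with $\tilde O(1/\epsilon)$ iterations.

**Corollary 7 (likelihood-trained models).** *Let $\pi_\theta(a|x)\propto\exp(\phi(a|x)^\top\theta)$ with $\|\phi\|\le B$. Suppose that $\varepsilon_{\mathrm{opt}}=0$ and that $\mathbb E_{X\sim\mu^{\pi_t}}\mathrm{KL}\big(\mathcal P^{\pi_t}(\cdot|X)\,\|\,\hat{\mathcal P}_t^{\pi_t}(\cdot|X)\big)\le\varepsilon_{\mathrm{KL}}$ for all $t$. With the step size of Theorem 5(a),*

$$
\frac2T\sum_{t=T/2+1}^T\Delta_t\le\frac{2Q_{\max}(1+B^2W^2H^4\log T)}{T}+8CH^2\varepsilon^+_{\mathrm{PAE}}+60\gamma CH^3(2+BW)Q_{\max}\,\varepsilon_{\mathrm{KL}} .
$$

*Proof.* Fix $x$ and $v$, and let $Y_a=v^\top(\phi(a|x)-\mathbb E_{\pi_\theta}\phi)$, so that $\mathbb E_{\pi_\theta}Y^2\le B^2\|v\|^2$. The first and second derivatives of $\pi_\theta(a|x)$ along $v$ are $\pi_\theta(a|x)Y_a$ and $\pi_\theta(a|x)(Y_a^2-\mathbb E_{\pi_\theta}Y^2)$. Hence A1 holds with $b_1=B$ and $b_2=2B^2$, and $\beta=2B^2Q_{\max}H^2$. Apply Theorem 5(a) with $\varepsilon_{\mathrm{Hel}}\le\varepsilon_{\mathrm{KL}}$. ∎

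AGF's Corollary 5, combined with Pinsker's inequality, has a model term of order $\gamma CH^3B(1\vee W)Q_{\max}\sqrt{\varepsilon_{\mathrm{KL}}}$. Corollary 7 removes the square root and keeps the same powers of $C$ and $H$.

It remains to account for the work in Step 2. Let $G=b_1Q_{\max}$, so that $\|f_t\|\le G$. Following Nesterov (2005), replace $z_+$ by $\max_{\lambda\in[0,1]}(\lambda z-\delta\lambda^2/2)$. This lowers $\hat L_t$ by at most $\delta/2$ and makes it $G^2/\delta$-smooth. Starting from zero, $K$ accelerated projected gradient steps have error at most $2G^2W^2/(\delta K^2)$ (Beck and Teboulle, 2009). Taking $\delta=2GW/K$ gives $\varepsilon_{\mathrm{opt}}\le2GW/K$.

Thus, showing only the dependence on $C$ and $\epsilon$, accuracy $\epsilon$ above the error floor takes $\tilde O(1/\epsilon)$ rounds of model and critic fitting, and $\tilde O(C/\epsilon^2)$ weighted model-based gradients in total. By Theorem 9 below, projected PG with a constant step can need $\Omega(C^2/\epsilon^2)$ of both.

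### 4.4 Inexact Critic

Suppose now that $\tau_t$ and $f_t$ in Algorithm 1 are computed from an estimate $\hat Q_t$. The planning error and the masked loss in A2 then refer to this estimate, while $\varepsilon^+_{\mathrm{PAE}}$ still refers to $Q^{\pi_t}$.

**Theorem 8.** *Suppose that $\|\hat Q_t\|_\infty\le Q_{\max}$ and $\mathbb E_{X\sim\mu^{\pi_t}}\max_a|\hat Q_t-Q^{\pi_t}|(X,a)\le\varepsilon_{\mathrm{critic}}$ for all $t$. Then Theorem 5 holds with $\varepsilon+5(2+b_1W)\varepsilon_{\mathrm{critic}}$ in place of $\varepsilon$.*

*Proof.* Let $\tilde L_t$ be $L_t$ computed from $\hat Q_t$, and let $\zeta=(2+b_1W)\varepsilon_{\mathrm{critic}}$. At each state, the two shortfalls differ by at most $(2+b_1W)\max_a|\hat Q_t-Q^{\pi_t}|$. So $|\tilde L_t-L_t|\le\zeta$ on $\mathcal W_t$.

Proposition 3 uses only the boundedness of the critic. Applied to $\tilde L_t$, whose minimum is at most $\varepsilon^+_{\mathrm{PAE}}+\zeta$, it gives $\tilde L_t(w_t)\le\varepsilon+4\zeta$. Hence $L_t(w_t)\le\varepsilon+5\zeta$. The proof of Theorem 5 uses no other information about the errors. ∎

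AGF require the critic to be Lipschitz in $\theta$, which we do not need. On the other hand, we measure its error over all actions, whereas they measure it under the current policy.

### 4.5 Lower Bounds

Let $\mathcal F_C$ be the family of problems with $\gamma=1/2$, $R_{\max}=1$, $b_1=3$ and $b_2=12$ that satisfy the following conditions:

- $\Pi^{\mathrm{ref}}$ is the set of all policies, and the model and the critic are exact.
- The class contains a policy $\bar\pi$ that is optimal for $\rho$, with mismatch coefficient at most $C$.
- Every $\theta\in\Theta$ has a $w$ with $\|w\|\le5$, $\theta+w\in\Theta$ and $L^+(\theta,w;\mu^{\pi_\theta})=0$.

On this family, Theorem 5(b) with $W=5$ and exact planning gives $\Delta_T\le c/T$ for a universal constant $c$.

**Theorem 9.**

*(a) Let $C\ge2$, $T\ge C^2$ and $\eta>0$. There are a problem in $\mathcal F_C$ and an initial parameter for which projected PG with step size $\eta$ has $\Delta_t\ge(C-1)/(4\sqrt T)$ for all $t\le T$.*

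*(b) Consider any deterministic planner that knows the MDP and $\Theta$, and that observes $\pi_{\theta_t}$ and $\nabla\pi_{\theta_t}$ at each iterate. For every $T$, there is a problem in $\mathcal F_1$ for which $\Delta_t\ge1/(576(T+1))$ for all $t\le T$.*

The proof is in Appendix A. Part (a) shows that no sharper analysis of AGF's algorithm could give Theorem 5. Part (b) shows that our dependence on $T$ is optimal. It is the counterpart, for policies, of lower bounds for gradient-dominated functions (Yue, Fang and Lin, 2023; Masiha, Kiyavash and Thiran, 2026), and it adapts the chain construction of Carmon et al. (2020).

## 5 Discussion and Future Work

We corrected the convergence guarantee for model-based PG and strengthened it. Minimizing a one-sided approximation error under the model gives the optimal rate $1/T$, removes the mismatch coefficient from the optimization error, and makes the model term linear in the KL divergence.

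Several questions remain. We do not claim that our powers of $H$ or our error floors are optimal. Theorem 5 has a logarithm either in the rate or, when $C^{(1)}$ is large, in the floor. For non-affine classes, the policy-aware part of the result requires the model to reproduce masked gradients. We do not know whether some planner can attain $1/T$ there from the unmasked PAML loss alone.

## Appendix A. Proofs of the Lower Bounds

Let $\Psi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $0\le\Psi'\le3/2$, $|\Psi''|\le6$ almost everywhere, and $\Psi(s)+\Psi(1-s)=1$.

At an absorbing state, $f_\theta$ is the gradient of the mean reward, $\tau_\theta$ is the best reward minus the mean reward, and the value is twice the mean reward. Unused actions have probability zero and duplicate an existing action.

### A.1 Projected Policy Gradient

*Case $\eta\ge1$.* Take one state and $\Theta=[-1,1]$. The policy selects reward $-1$ with probability $\theta^2/2$, and reward $0$ otherwise. Then $\tau_\theta=\theta^2/2$ and $f_\theta=-\theta$, so $w=-\theta$ has no shortfall. The objective is $-\theta^2$. From $\theta_0=1$, the iterates alternate between $1$ and $-1$, and $\Delta_t=1$.

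*Case $\eta<1$.* Let $n=\lceil\sqrt T\rceil$ and $\sigma=(C-1)/(4n)\le1$, and take

$$
\Theta=\{(u,v):0\le u\le n,\ 0\le u-v\le1\}.
$$

There are three kinds of states.

- State $x_1$ is absorbing. The policy selects reward $-\sigma$ with probability $u-v$, and reward $0$ otherwise.
- At $x_2$, action $j\in\{0,\dots,n\}$ has reward $0$, leads to $y_j$, and has probability $\Psi(1-|u-j|)$.
- State $y_j$ is absorbing. The policy selects reward $m_j/n$ with probability $\chi_j(u)/m_j$, and reward $0$ otherwise, where
$$
m_j=\min\{j+2,n\},\qquad\chi_j(u)=\int_0^u\min\{1,(j+2-s)_+\}\,ds\le\min\{u,m_j\}.
$$

The probabilities at $x_2$ sum to one, and at most two are nonzero. Assumption A1 therefore holds with $b_1=3$ and $b_2=12$. Let $\rho=\delta_{x_1}$ and $\mu=C^{-1}\delta_{x_1}+(1-C^{-1})\delta_{x_2}$. Any parameter with $u=v$ is optimal for $\rho$, and the mismatch coefficient is $C$.

We check that the shortfall vanishes for $w=(w_1,\,w_1+u-v)$ with $w_1=\min\{3,n-u\}$. This vector is feasible and has norm at most $5$.

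- At $x_1$, $\ w^\top f_\theta=\sigma(u-v)=\tau_\theta$.
- At $x_2$, $\ Q^{\pi_\theta}(x_2,j)=\chi_j(u)/n\le u/n$, with equality when $|u-j|<1$. Hence $V^{\pi_\theta}(x_2)=u/n$, $\tau_\theta=0$ and $f_\theta=0$.
- State $y_j$ is reached only if $|u-j|<1$. There $f_\theta=(1/n,0)$ and $\tau_\theta=(m_j-u)/n\le w_1/n$.

The problem thus belongs to $\mathcal F_C$. Its objective is linear:

$$
J_\mu(\pi_\theta)=-\frac{2\sigma}{C}(u-v)+\frac{C-1}{C}\,\frac un,\qquad\nabla J_\mu=\frac{C-1}{2Cn}\,(1,1).
$$

Start from $(0,-1)$. For $t\le T$ we have $u_t\le T/(2n)\le n$, so the projection is inactive and $u_t-v_t=1$. Hence $\Delta_t=2\sigma\ge(C-1)/(4\sqrt T)$. ∎

### A.2 All First-Order Planners

Let $N=2(T+1)$, $R=6N$, $\Phi(s)=\Psi((s+2)/4)$ and $s_-=\max\{-s,0\}$. With the convention $z_0=1$, define on $\mathbb R^N$

$$
g(z)=\sum_{i=1}^N\Big[1-\Psi(z_{i-1})\Phi(z_i)+\tfrac12(z_i)_-^2\Big]\ge0 .
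$$

This function vanishes at $(2,\dots,2)$. Its Hessian is tridiagonal with absolute row sums at most $3/8+6+1+9/8<9$, so $\nabla g$ is $9$-Lipschitz. The vector $p=-\nabla g(z)$ has coordinates

$$
p_i=\Psi(z_{i-1})\Phi'(z_i)+\Psi'(z_i)\Phi(z_{i+1})\,\mathbb I\{i<N\}+(z_i)_-\ \ge0,
$$

and $p_i=0$ when $z_i\ge2$.

*Step 1.* We show that

$$
g(z)\le R\|p\|-p^\top z. \tag{7}
$$

Let $g_0=\sum_i(1-\Psi(z_{i-1})\Phi(z_i))\le N$. Suppose that some $z_i<1$, and take the first such index. Then $p_i\ge\Phi'(z_i)+(z_i)_-\ge1/4$, because $\Phi'\ge9/32$ on $[-1,1]$. Otherwise all $z_i\ge1$. Since $1-\Phi\le\Phi'$ on $[1,\infty)$, we then have $g_0\le\sum_ip_i\le\sqrt N\|p\|$. In both cases $g_0\le4N\|p\|$.

Furthermore, $\frac12(z_i)_-^2\le p_i(z_i)_-$ and $\sum_ip_i(z_i)_+\le2\sqrt N\|p\|\le2N\|p\|$. Together these give (7).

*Step 2.* Take one state, and let $\Theta$ be the unit ball of $\mathbb R^{3(T+1)}$. Let $U$ have $N$ orthonormal columns. The policy selects reward $-1$ with probability

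$$
\ell(\theta)=\frac{g(RU^\top\theta)}{8R^2},
$$

and reward $0$ otherwise. The function $\ell$ is $9/8$-smooth and attains its minimum $0$ at a point of norm $2\sqrt N/R\le1/3$. On $\Theta$ we therefore have $\ell\le1$ and $\|\nabla\ell\|\le3/2$. So the policy is well defined and A1 holds.

Here $\tau_\theta=\ell(\theta)$ and $f_\theta=Up/(8R)$, with $z=RU^\top\theta$. If $p=0$, then $\tau_\theta=0$ by (7). Otherwise $w=Up/\|p\|-\theta$ is feasible and has norm at most $2$, and (7) gives

$$
w^\top f_\theta=\frac{R\|p\|-p^\top z}{8R^2}\ge\tau_\theta .
$$

So the problem belongs to $\mathcal F_1$ for every $U$.

*Step 3.* We choose the columns of $U$ as the planner runs. After it selects $\theta_t$, choose column $t+1$ orthogonal to $\theta_0,\dots,\theta_t$ and to the earlier columns. After $\theta_T$, choose the remaining columns orthogonal to all iterates and earlier columns. The dimension is large enough for this.

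At $\theta_t$ we then have $z_j=0$ for $j>t$, and hence $p_j=0$ for $j>t+1$. The observations at $\theta_t$ thus depend only on columns already chosen, so they are consistent with the final $U$. Each term of $g$ with $i>t+1$ equals one, so $g\ge N/2$. Consequently,

$$
\Delta_t=2\ell(\theta_t)\ge\frac{N}{8R^2}=\frac1{576(T+1)}. \qquad∎
$$
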